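# Learning Global Maximizers in Continuous Potential Games: A Payoff-Based Approach with Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents who play a potential game with real actions and observe only their own, possibly noisy, payoffs. For smooth non-concave potentials, Tatarenko gave a payoff-based procedure that approaches a local maximum when the other critical points are repelling. Saddle points and convergence rates were left open. We construct a payoff-based procedure that approaches the *global* maximizers of every continuous potential that tends to $-\infty$ at infinity. The agents' nominal actions converge almost surely and their played actions converge in probability. If the gradient of the potential is Lipschitz and $N\ge2$, the average optimality gap of the first $T$ played actions is $\tilde O(T^{-2/N})$ for exact payoffs and $\tilde O(T^{-2/(N+4)})$ for noisy payoffs. Both exponents are optimal, even for a central controller who sees all payoffs. No assumption is made on how strongly the agents influence one another.

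## I. Introduction

A system of $N$ agents has to solve

$$\phi(a_1,\dots,a_N)\to\max,\qquad a\in\mathbb R^N,\tag{1}$$

where agent $i$ controls $a_i$ and $\phi$ is the potential of a game with utilities $U_1,\dots,U_N$ [2]. In the *payoff-based* setting an agent sees only her own actions and the payoffs they bring. In particular, nobody observes $\phi$.

Our starting point is Theorem 6 of Tatarenko [1]. There, each agent samples her action from a Gaussian law and moves its mean along a one-point gradient estimate. Payoffs are exact, the utilities grow at most linearly, $-\phi$ is coercive, $\nabla\phi$ is bounded and Lipschitz, and the critical set has finitely many components. The theorem states that the means converge almost surely, and the actions in probability, to a local maximum or to the boundary of a component of local maxima. The other critical points are excluded through an instability condition [1, Assumption 4]. Saddle points and rates are listed as open problems.

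Other payoff-based rules for continuous potential games converge to Nash equilibria [3], [4], and strict saddles are known to be avoided by stochastic gradient methods [5], [6]. These results do not single out the solutions of (1). Log-linear learning does, and it has a payoff-based form for finite games [7]. Logit-type rules for continuous actions [8], [9] use the payoffs of unplayed actions, and distributed annealing [10] uses gradients and a communication network. Sharp rates for global optimization are known when one decision maker observes the objective [11]–[13]. Multi-player versions with a joint action are treated in [14], [15], where all players have the same mean reward, so that the objective is again observed.

This paper proves the following in the information setting of [1], with noise allowed.

1. If $\phi$ is continuous and $-\phi$ is coercive, the agents can learn the set of global maximizers, with the same modes of convergence as in [1] (Theorem 1(a)). If $\nabla\phi$ is Lipschitz, they can also converge to a single global maximizer (Theorem 2).
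2. If $\nabla\phi$ is Lipschitz and $N\ge 2$, the average gap of the played actions is $\tilde O(T^{-2/N})$ without noise and $\tilde O(T^{-2/(N+4)})$ with noise. Theorem 1(b) gives the exponent for a whole scale of regularity classes.
3. For $N\ge2$ all these exponents are optimal, and almost sure convergence of the played actions to the global maximizers is impossible (Theorem 3).

To our knowledge, these are the first optimal rates for (1) in general continuous potential games with payoff-based information.

Several ingredients are borrowed. Passing information through payoffs is familiar from completely uncoupled learning [16], [17] and multi-player bandits [18], where genericity, interdependence or collisions guarantee a channel. Nested partitions come from continuum-armed bandits [12], [13]. Enumerating a product set by polynomials is the classical construction of orthogonal arrays [19]. The lower bounds adapt the arguments of [11], [20], [21].

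The main difficulty is the rate. With noise, exploring a whole grid and then committing gives only $T^{-2/(N+6)}$, so bad regions must be abandoned early. However, the agents may interact too weakly to agree on which regions these are. Moreover, two good joint actions can be compared only by playing mixtures of their coordinates, and these mixtures may be bad. We deal with both obstacles by never deleting a candidate. The candidates sit in a tree of fixed shape, bad ones are *moved* to good positions, and most comparisons take place between nearby points.

Section II recalls two probabilistic facts and Section III describes the model. Section IV shows how the agents compare two joint actions. Section V presents the learning algorithm and its analysis, and Section VI the lower bounds. An example is given in Section VII, and Section VIII concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $(\cdot,\cdot)$ for the dot product, and $\operatorname{dist}$ for the distance to a set. For a prime $q$, the field $\mathbb F_q$ is identified with $\{0,\dots,q-1\}$. For $S\subseteq\mathbb F_q$ we put $S_{\le j}=S\cap\{0,\dots,j\}$ and $S\setminus j=S\setminus\{j\}$. The symbol $\tilde O$ hides powers of $\log T$.

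## II. Preliminaries

### A. Averages of Noise

We use the Azuma–Hoeffding inequality in the following form.

**Fact 1.** Let $X_1,\dots,X_r$ satisfy $\mathbb E[e^{sX_j}\mid X_1,\dots,X_{j-1}]\le e^{s^2\nu^2/2}$ for all $s\in\mathbb R$ and all $j$. Then for $\kappa>0$

$$\Pr\{|X_1+\dots+X_r|>r\kappa\}\le2\exp\big(-r\kappa^2/(2\nu^2)\big).$$

### B. Change of Measure

Suppose that points $a(1),\dots,a(T)$ are chosen sequentially, as measurable functions of a random seed and of the earlier observations. The observation at time $t$ is a vector $F(a(t))$ whose coordinates are perturbed by independent $\mathcal N(0,\nu^2)$ variables, $\nu>0$. Let $P_F$ be the joint law of the seed and the observations.

By the chain rule, the relative entropy of $P_F$ with respect to $P_{F'}$ equals $(2\nu^2)^{-1}\mathbb E_F\sum_{t\le T}\|F(a(t))-F'(a(t))\|^2$. Pinsker's inequality then gives the following (see [22, Chs. 14, 15]).

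**Fact 2.** If $\mathbb E_F\sum_{t\le T}\|F(a(t))-F'(a(t))\|^2\le\nu^2/4$, then $|P_F(E)-P_{F'}(E)|\le1/4$ for every event $E$.

## III. Game-Theoretic Formulation

### A. Potential Game

Every agent has the action set $\mathbb R$ and a Borel utility $U_i:\mathbb R^N\to\mathbb R$. The game has the potential $\phi$, that is,

$$U_i(a_i,a_{-i})-U_i(a_i',a_{-i})=\phi(a_i,a_{-i})-\phi(a_i',a_{-i})\tag{2}$$

for all $i,a_i,a_i',a_{-i}$. Nothing else is required of the utilities.

**Assumption 1.** The function $\phi$ is continuous, and $\phi(a)\to-\infty$ as $\|a\|\to\infty$.

Let $A^*$ be the compact set of global maximizers of $\phi$, and let $\Delta(a)=\max\phi-\phi(a)$ be the *gap* of $a$. Under Assumption 1, $\Delta(a)\to0$ if and only if $\operatorname{dist}(a,A^*)\to0$.

### B. Available Information and Assumptions

In round $t=1,2,\dots$, agent $i$ plays $a_i(t)$ and observes $U_i(a(t))+\xi_i(t)$. Her action may depend on $t$, on her earlier observations and on her private random draws. All agents run the same program. They have no identifiers and no common randomness. Let $\mathcal F_t$ be generated by all private draws and by the noise before round $t$.

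**Assumption 2.** There is $\nu\ge0$ such that $\mathbb E[e^{s\xi_i(t)}\mid\mathcal F_t]\le e^{s^2\nu^2/2}$ for all $i$, $t$ and $s\in\mathbb R$.

The setting of [1] is $\nu=0$. For the rates we need one more condition, a relative of the weak Lipschitz condition of [13].

**Assumption 3.** There are $\beta>0$ and $L\ge1$ such that $\Delta(y)\le L\big(\Delta(x)+\|x-y\|^\beta\big)$ for all $x,y\in\mathbb R^N$.

*Remark 1.* If $\nabla\phi$ is $L_0$-Lipschitz, as in [1], then

$$\Delta(y)\le\Delta(y)+\Delta(2x-y)\le2\Delta(x)+L_0\|x-y\|^2 .$$

So Assumption 3 holds with $\beta=2$. It also holds if $\phi$ is Hölder continuous with exponent $\beta\le1$, and for any $\beta$ if $\Delta^{1/\beta}$ is Lipschitz.

## IV. Payoff-Based Comparison of Joint Actions

Suppose that agent $i$ holds a *standing* action $x_i$ and a *challenging* action $y_i$. A *duel* is a subroutine that looks for a good point in the box $\prod_i\{x_i,y_i\}$. It offers a bonus $\lambda\ge0$ for every agent who adopts her challenging action.

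The other common parameters are a prime $q$, integers $M,r\ge1$, an accuracy $\kappa>0$ and a range $B>0$. Agent $i$ has a private label $\ell_i\in\mathbb F_q$. Let $\mathcal S$ be the family of subsets of $\mathbb F_q$ with at most $M$ elements, listed in a fixed order. For $S\in\mathcal S$, let $x^S$ be the joint action in which agent $i$ plays $y_i$ if $\ell_i\in S$, and $x_i$ otherwise. A *probe* consists of $r$ rounds with the same joint action, over which every agent averages her observations.

**Algorithm 1: $\mathrm{Duel}(x,y;\lambda)$**

1. *Measuring.* The agents probe $x^S$ for every $S\in\mathcal S$, and agent $i$ obtains the averages $\bar U_i(S)$.
   - She *hears* a label $j\ne\ell_i$ if $|\bar U_i(S)-\bar U_i(S\setminus j)|>4\kappa$ for some $S\in\mathcal S$ containing $j$. The first such $S$ is her *witness* for $j$.
   - For $S\ni\ell_i$ she computes $\bar U_i(S)-\bar U_i(S\setminus\ell_i)$. If this number lies in $[-B,B]$, she rounds it down to a multiple of $\kappa$ and calls the result $g_{\ell_i}(S)$. Otherwise $g_{\ell_i}(S)=-\infty$.
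   - Her *record* consists of the labels she hears and the table $g_{\ell_i}$. She opens a *file* with one slot per label and puts her record into slot $\ell_i$.
2. *Signalling.* In each of $M$ passes, the labels $0,\dots,q-1$ in turn send their files, coded as bit strings of a fixed length $W$. The schedule is followed even for labels that nobody holds.
   - Label $j$ sends one bit through one probe for every $S\in\mathcal S$ containing $j$. An agent labelled $j$ plays her challenging action for the bit 1 and her standing action for the bit 0. All others play as in $x^S$.
   - An agent $i$ who hears $j$ uses the probe of her witness $S$. She reads 1 if its average is closer to $\bar U_i(S)$ than to $\bar U_i(S\setminus j)$, and 0 otherwise. She copies the decoded records into her empty slots.
3. *Deciding.* Draw an arc $j\to j'$ if the agent labelled $j'$ hears $j$. From her file, agent $i$ computes the strongly connected component $I$ of $\ell_i$ and the first set $S_I\subseteq I$ that maximizes
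$$G_I(S)=\sum_{j\in S}\big(g_j(S_{\le j})+\lambda\big).$$
She outputs $z_i=y_i$ if $\ell_i\in S_I$. Otherwise, or if her file is malformed, she outputs $z_i=x_i$.

The output and all played joint actions always lie in the box $\prod_i\{x_i,y_i\}$. The schedule depends only on the common parameters. We take $W=q\big(1+q+|\mathcal S|\lceil\log_2(2B/\kappa+3)\rceil\big)$, so the number of probes is at most

$$|\mathcal S|(1+MqW),\qquad\text{where }|\mathcal S|\le(q+1)^M.\tag{3}$$

Call a probe *accurate* if the average of every agent is within $\kappa$ of her true utility. The next lemma rests on a dichotomy: two agents can either exchange messages, or the potential is almost separable between them on the box.

**Lemma 1.** *Consider a duel in any potential game. Suppose that $M\ge N$, that the labels are distinct and that all probes are accurate. Put $\eta=12N^2\kappa$. Then the output $z$ satisfies*

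*(a) $\phi(z)\ge\phi(x)-N\lambda-\eta$.*

*If, in addition, the oscillation of $\phi$ on the box is at most $B-2\kappa$, then*

*(b) $\phi(z)\ge\phi(y)-\eta$;*

*(c) $z=y$ whenever $\sup\phi-\phi(y)+\eta<\lambda$.*

*Proof.* Identify the agents with their labels, and let $\Lambda$ be the set of labels in use. All subsets of $\Lambda$ belong to $\mathcal S$. Nobody hears a label $j\notin\Lambda$, since $x^S=x^{S\setminus j}$.

Suppose that $i$ hears $j$ with witness $S$. The corresponding signalling probe plays $x^S$ or $x^{S\setminus j}$. Its average is within $2\kappa$ of the earlier average at the same joint action, hence more than $2\kappa$ away from the other one. So every bit is decoded correctly.

After $M$ passes, agent $i$ therefore holds the records of all agents from which a directed path leads to $i$. These records list all arcs inside her component. Thus she computes her component $I(i)$ correctly, and all its members select the same set. Consequently $z=x^{S^\circ}$, where $S^\circ$ maximizes

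$$G(S)=\sum_{j\in S}\big(g_j(S_{\le j}\cap I(j))+\lambda\big)$$

over all $S\subseteq\Lambda$.

Put $\psi(S)=\phi(x^S)-\phi(x)$ and $\partial_j(S)=\psi(S)-\psi(S\setminus j)$. We claim that if $i,j\in S$ lie in different components, then

$$|\partial_j(S)-\partial_j(S\setminus i)|\le12\kappa.\tag{4}$$

The left side is symmetric in $i$ and $j$, so we may assume that $j$ does not hear $i$. By (2), the difference in (4) equals

$$\big[U_j(x^S)-U_j(x^{S\setminus i})\big]-\big[U_j(x^{S\setminus j})-U_j(x^{S\setminus\{i,j\}})\big].$$

Each bracket is at most $4\kappa+2\kappa$ in absolute value, which proves (4).

Now $\psi(S)=\sum_{j\in S}\partial_j(S_{\le j})$. In the $j$th term, remove the labels outside $I(j)$ one at a time. This uses (4) at most $N(N-1)/2$ times in total. Also, by (2), a finite value of $g_j$ differs from the corresponding value of $\partial_j$ by at most $3\kappa$. Hence, whenever $G(S)$ is finite,

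$$\big|G(S)-\psi(S)-\lambda|S|\big|\le6N(N-1)\kappa+3N\kappa\le\eta/2 .$$

Since $G(S^\circ)\ge G(\emptyset)=0$, this applies to $S^\circ$. So for every $S$ with finite $G(S)$,

$$\psi(S^\circ)+\lambda|S^\circ|\ge\psi(S)+\lambda|S|-\eta .$$

The choice $S=\emptyset$ gives (a). Under the oscillation condition $G(\Lambda)$ is finite, and we obtain

$$\phi(z)\ge\phi(y)+\lambda(N-|S^\circ|)-\eta.$$

This implies (b). Under the hypothesis of (c) it forces $S^\circ=\Lambda$. ∎

## V. Payoff-Based Algorithm

The algorithm has a parameter $\beta>0$ and a sequence of positive integers $M_n$. It runs in epochs $n=1,2,\dots$, and we usually suppress $n$ in the notation.

In epoch $n$, let $q$ be the least prime with $q\ge n^{2+3/\beta}$. By Bertrand's postulate, $q\le4n^{2+3/\beta}$. Put

$$M=M_n,\quad B=2^n,\quad K=\Big\lceil\frac{n}{\log_2q}\Big\rceil,\quad h_l=\frac{2n}{q^{l}},\quad\lambda_l=nh_l^\beta,\quad\kappa_l=\frac{\lambda_l}{n^2q^M}.$$

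Then

$$K\le n,\qquad2^n\le q^K\le q2^n,\qquad h_1\le2/n,\qquad\lambda_1\le2^\beta n^{-2-\beta}.\tag{5}$$

The epoch consists of stages $k=1,\dots,K$. The duels of stage $k$ use the accuracy $\kappa_k$. Their probe length is $r=\lceil n^3\kappa_k^{-2}\rceil$ in the *noisy version*. It is $r=1$ in the *exact version*, which is used only if $\nu=0$.

The *level-$l$ intervals* are the $q^l$ half-open intervals of length $h_l$ that partition $[-n,n)$. A *level-$l$ cell* is a product of $N$ such intervals, and $Q_l(x)$ is the level-$l$ cell containing $x$.

Let $\mathcal P$ be the set of the $q^M$ polynomials over $\mathbb F_q$ of degree less than $M$, listed in a fixed order. Words over the alphabet $\mathcal P$ form a tree with root $\emptyset$, in which the children of $u$ are the words $up$, $p\in\mathcal P$. The length of $u$ is $|u|$. The algorithm attaches joint actions to words, and every agent stores only her own coordinates.

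**Algorithm 2: Payoff-based search**

Start with the incumbent $\bar x=0$. At the beginning of each epoch, every agent draws a new label uniformly from $\mathbb F_q$, and we set $z^0(\emptyset)=\bar x$. Stage $k$ has four steps.

1. *Splitting.* For $|v|=k-1$ and $p\in\mathcal P$, agent $i$ takes the level-$(k-1)$ interval containing $z_i^{k-1}(v)$. She lets $y_i(vp)$ be the midpoint of its level-$k$ subinterval number $p(\ell_i)$.
2. *Upward pass.* Visit the words $u$ with $|u|<k$ in a fixed order of decreasing length. Put $x=\bar x$ if $u=\emptyset$. Otherwise put $x=y(u0)$, where $0$ is the zero polynomial. For each $p\in\mathcal P$, replace $x$ by $\mathrm{Duel}(x,y(up);0)$. Call the final result $y(u)$. After the root, set $\bar x=y(\emptyset)$.
3. *Downward pass.* Put $z^k(\emptyset)=y(\emptyset)$, and visit the words $u$ with $|u|<k$ in a fixed order of increasing length. For each $p\in\mathcal P$, agent $i$ puts $b_i=y_i(up)$ if this number lies in the same level-$|u|$ interval as $z_i^k(u)$, and $b_i=z_i^k(u)$ otherwise. Set $z^k(up)=\mathrm{Duel}(z^k(u),b;\lambda_k)$.
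4. *Pause.* Play $\bar x$ for the duration of $\lceil q^{\beta k}\rceil$ duels.

The upward pass finds a champion for every subtree. In the downward pass, the bonus protects the nearly optimal champions, while each bad champion is replaced by a point almost as good as its parent.

The *nominal action* $\mu(t)$ is the standing action of the duel in progress in round $t$, or $\bar x$ during a pause. It plays the role of the mean vector in [1]. The *estimate* $\hat a(t)$ is the value of $\bar x$ at the start of the epoch containing round $t$.

### A. Payoff-Based Algorithm: Convergence Result

Define

$$d=\max\{N/\beta,\,1\},\qquad\rho=\begin{cases}1/d&\text{in the exact version},\\1/(d+2)&\text{in the noisy version}.\end{cases}\tag{6}$$

**Theorem 1.** *Let the agents run Algorithm 2 in a potential game satisfying Assumptions 1 and 2.*

*(a) Suppose that $N\le M_n\le n$ for all large $n$. Then $\operatorname{dist}(\mu(t),A^*)\to0$ almost surely, and $\Pr\{a(t)\ne\mu(t)\}\to0$. In particular, $\operatorname{dist}(a(t),A^*)\to0$ in probability.*

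*(b) Suppose that $M_n=N$ for all $n$, that Assumption 3 holds with the exponent $\beta$ used by the algorithm, and that some maximizer has norm at most $R$. For every $\delta>0$ there are constants $c=c(N,\beta)$ and $C=C(N,\beta,L,R,\nu,\delta)$ such that, with probability at least $1-\delta$,*

$$\frac1T\sum_{t=1}^T\Delta(a(t))+\Delta(\hat a(T))\le C\,T^{-\rho}(\log T)^c\qquad\text{for all }T\ge2 .$$

*In particular, the left side is almost surely $O(T^{-\rho}(\log T)^c)$.*

*Remark 2.* By Remark 1, every game covered by [1, Theorem 6] is covered by both parts, with $\beta=2$. For $N\ge2$ this gives $\rho=2/N$ in the exact version and $\rho=2/(N+4)$ in the noisy one. Bounded gradients, growth bounds on the utilities and conditions on the critical points are not needed.

*Remark 3.* With $M_n=n$, the noisy version achieves (a) without any knowledge of the game or of $N$. Part (b) uses $N$ and $\beta$, but not $L$, $R$ or the value of $\nu$. The price is complexity. The procedure of [1] stores one number per agent, whereas the memory of Algorithm 2 grows with time, and its constants are large.

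### B. Proof of the Main Result

Call epoch $n$ *good* if $n\ge48N^2$, $N\le M_n\le n$, the labels are distinct and all its probes are accurate. In a good epoch, the tolerance $\eta_k=12N^2\kappa_k$ of Lemma 1 satisfies

$$nq^M\eta_k\le\lambda_k/4.\tag{7}$$

Moreover, by Lagrange interpolation, $p\mapsto(p(\ell_1),\dots,p(\ell_N))$ maps $\mathcal P$ onto $\mathbb F_q^N$. Hence in stage $k$, for $|v|=k-1$,

$$\text{every level-}k\text{ cell inside }Q_{k-1}(z^{k-1}(v))\text{ contains some }y(vp).\tag{8}$$

**Lemma 2.** *Let $N\le M_n\le n$ for all large $n$. Then the probability that epoch $n$ is not good is bounded by a summable sequence depending only on $N$, $\beta$, $\nu$ and $(M_n)$.*

*Proof.* Let $n$ be large. Two labels coincide with probability at most $N^2/q\le N^2/n^2$. Stage $k$ has at most $4q^{Mk}$ duels. By (3) and (5), the epoch has $e^{O(n^2)}$ probes, and they occupy deterministic blocks of rounds. If $\nu=0$, all of them are accurate. Otherwise, by Fact 1, each is inaccurate with probability at most $2N\exp(-n^3/(2\nu^2))$. A union bound completes the proof. ∎

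The next lemma says that duels deep in the tree are local.

**Lemma 3.** *Consider stage $k$ of any epoch and a word $u$ with $|u|=l<k$. Let $w$ range over the words of length at most $k$ that begin with $u$, including $u$ itself.*

*(i) All $z^k(w)$, and all joint actions played in the downward duels at $u$, lie in $Q_l(z^k(u))$.*

*(ii) All $y(w)$, and all joint actions played in the upward duels at $u$, lie in $Q_l(z^{k-1}(u))$.*

*Proof.* Cells are product sets, so a duel whose two arguments lie in a cell never leaves that cell.

In the downward pass, $b\in Q_l(z^k(u))$ by construction. Hence $z^k(up)\in Q_l(z^k(u))$ and $Q_{l+1}(z^k(up))\subseteq Q_l(z^k(u))$. Iterating gives (i).

For a leaf $vp$ that begins with $u$, we have

$$y(vp)\in Q_{k-1}(z^{k-1}(v))\subseteq Q_l(z^{k-1}(u)).$$

The inclusion is trivial if $v=u$, and otherwise follows from (i) for stage $k-1$. The upward pass in the subtree of $u$ uses only these leaves, together with $\bar x\in[-n,n)^N$ if $u=\emptyset$. This gives (ii). ∎

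*Proof of Theorem 1(a).* By Lemma 2 and the Borel–Cantelli lemma, almost surely all late epochs are good. Fix such an outcome and a point $a^*\in A^*$. We treat the three kinds of standing actions in turn.

*Upward duels at the root.* Over all stages and epochs these duels form one chain: the output of each is the standing action of the next. All values of $\bar x$ belong to this chain. By Lemma 1(a) and (7), the gap along the chain increases by at most $\lambda_1/4$ in total during a good epoch. By (5) these amounts are summable over $n$. So the chain has bounded gap, and by Assumption 1 it stays in a bounded set.

By (8), stage 1 of every late epoch contains a challenger in $Q_1(a^*)$. Its gap tends to zero by continuity. The box of this duel lies in a fixed bounded set and $B-2\kappa_1\to\infty$, so Lemma 1(b) applies for large $n$. Thus the chain reaches gap $o(1)$ once in each epoch, and its gap increases by $o(1)$ between these times. Hence the gap tends to zero along the whole chain.

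*Downward duels.* Applying Lemma 1(a) along the path from the root gives

$$\Delta(z^k(u))\le\Delta(y(\emptyset))+k(N\lambda_k+\eta_k)\qquad(|u|\le k).\tag{9}$$

By (5), (7) and the first case, the right side tends to zero as $n\to\infty$, uniformly in $k\ge1$ and $u$.

*Upward duels at $u\ne\emptyset$.* These occur only for $k\ge2$. Each leaf $y(vp)$ is then within $\sqrt Nh_1$ of $z^{k-1}(v)$. So the leaves approach $A^*$ uniformly, and their gaps tend to zero uniformly. Every standing action of the present kind arises from a leaf through at most $kq^M$ duels, each of which has the previous result as its standing action. By Lemma 1(a) and (7), its gap exceeds that of the leaf by at most $\lambda_k/4$.

It follows that $\Delta(\mu(t))\to0$ almost surely.

Finally, in a given round only agents whose labels lie in a deterministic set of at most $M$ labels can deviate from $\mu(t)$. Hence, for $t$ in a late epoch $n$, we have $\Pr\{a(t)\ne\mu(t)\}\le NM/q\le N/n$. ∎

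For the rate, we show that all stored points are nearly optimal and that one branch of the tree follows a maximizer. Under Assumption 3, fix $a^*\in A^*$ with $\|a^*\|\le R$. Choose $n_0=n_0(N,\beta,L,R)$ so that for $n\ge n_0$

$$n>R,\qquad LN^{\beta/2}\le n/4,\qquad L(2n\sqrt N)^\beta\le B-2\kappa_1 .$$

For such $n$ we have $a^*\in[-n,n)^N$, and every duel satisfies the oscillation condition of Lemma 1. Assumption 3 also gives

$$\Delta(x')\le L\Delta(x)+\lambda_l/4\qquad\text{for }x'\in Q_l(x).\tag{10}$$

**Lemma 4.** *Let Assumption 3 hold, and let epoch $n\ge n_0$ be good. Then in every stage $k$:*

*(i) $z^k(v_k)\in Q_k(a^*)$ for some word $v_k$ of length $k$;*

*(ii) $\Delta(y(\emptyset))\le\lambda_k/2$;*

*(iii) $\Delta(z^k(u))\le(N+1)n\lambda_k$ for all $u$ with $|u|\le k$.*

*Proof.* Statement (i) is trivial for $k=0$. Assume it for $k-1$. By (8), there is a word $v_k=v_{k-1}p$ with $y(v_k)\in Q_k(a^*)$. By (10), $\Delta(y(v_k))\le\lambda_k/4$.

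In the upward pass at a word $u$, apply Lemma 1(b) to the duel with challenger $y(up)$, and Lemma 1(a) to the later duels at $u$. This gives $\Delta(y(u))\le\Delta(y(up))+q^M\eta_k$ for every $p$. By (7),

$$\Delta(y(u))\le\lambda_k/2\qquad\text{for every prefix }u\text{ of }v_k.\tag{11}$$

In particular (ii) holds, and (iii) follows from (9) and (7).

We now show that $z^k(u)=y(u)$ for every prefix $u$ of $v_k$. This is true at the root. Suppose that it holds for $u$, and let $up$ be the next prefix. By Lemma 3(ii), the points $y(up)$ and $y(u)=z^k(u)$ lie in the same level-$|u|$ cell. So the challenger is $b=y(up)$. By (11) and (7), $\Delta(b)+\eta_k<\lambda_k$, and Lemma 1(c) gives $z^k(up)=y(up)$.

Therefore $z^k(v_k)=y(v_k)\in Q_k(a^*)$, which is (i). ∎

*Proof of Theorem 1(b).* By Lemma 2 there is $n_1\ge n_0$, depending only on $N,\beta,L,R,\nu,\delta$, such that all epochs $n\ge n_1$ are good with probability at least $1-\delta$. We work on this event.

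Write $X\lesssim Y$ if $X\le Cn^cY$ with constants $C,c$ of the kind allowed in the theorem. Write $X\approx Y$ if also $Y\lesssim X$. Then $q\approx1$ and $\lambda_l\approx\kappa_l\approx q^{-\beta l}$. Put $s=0$ in the exact version and $s=2$ in the noisy version, so that $1/\rho=d+s$.

*Length of an epoch.* Since $M=N$ and $\log(2B/\kappa_k+3)=O(n)$, the number of probes in a duel is $\approx1$ by (3). So a duel of stage $k$ lasts $m_k\approx q^{s\beta k}$ rounds. The length of stage $k$ is $\approx(q^{Nk}+q^{\beta k})m_k\approx q^{\beta k/\rho}$. By (5), the length $T_n$ of epoch $n$ satisfies

$$T_n\approx2^{\beta n/\rho}.\tag{12}$$

*Total gap in an epoch.* Let $n\ge n_1$, and consider a duel of stage $k$ at a word of length $l<k$.

If $l\ge1$, Lemmas 3 and 4(iii) show that the duel is played in a level-$l$ cell containing a point with gap at most $(N+1)n\lambda_{k-1}\le(N+1)n\lambda_l$. If $l=0$, it is played in the level-$0$ cell, which contains $a^*$. In both cases, (10) shows that every round of the duel has gap $\lesssim q^{-\beta l}$.

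There are $2q^{N(l+1)}$ duels at words of length $l$. During the pause, the gap is at most $\lambda_k/2$ by Lemma 4(ii). So the sum of the gaps over stage $k$ is

$$\lesssim m_k\sum_{l=0}^{k-1}q^{(N-\beta)l}+m_k\lesssim q^{s\beta k}\,q^{\beta(d-1)k}=q^{\beta k(1-\rho)/\rho}.$$

By (5), the sum of the gaps over epoch $n$ is $\lesssim2^{\beta n(1-\rho)/\rho}$.

*Summation over epochs.* The epochs up to $n_1$ contain a bounded number of rounds, and by Assumption 3 all gaps in them are bounded. This settles all $T$ in these epochs.

Let $T$ lie in an epoch $n>n_1$. Then $T_{n-1}\le T\le T_1+\dots+T_n$. By (12), $T\approx2^{\beta n/\rho}$, and so $n=O(\log T)$. Adding up the epochs gives

$$\sum_{t\le T}\Delta(a(t))\lesssim2^{\beta n(1-\rho)/\rho}\approx T^{1-\rho}.$$

Lemma 4(ii), applied to the last stage of epoch $n-1$, gives $\Delta(\hat a(T))\lesssim2^{-\beta n}\approx T^{-\rho}$. The almost sure statement follows because $c$ does not depend on $\delta$. ∎

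### C. Payoff-Based Algorithm Converging to a Single Maximizer

If $\phi$ has several maximizers, Algorithm 2 may keep moving between them. A vanishing linear perturbation breaks the tie. Consider the following variant.

- Agent $i$ draws $\zeta_i$ uniformly from $[-1,1]$, once and for all.
- In epoch $n$ she adds $n^{-2}\zeta_ia_i(t)$ to every observation.
- Each epoch consists only of the splitting step and the upward pass of stage 1.

We do not claim the rate of Theorem 1(b) for this variant.

**Theorem 2.** *Let Assumptions 1–3 hold, with the exponent $\beta$ used by the algorithm, and let $N\le M_n\le n$ for all large $n$. Under the variant above there is a random point $a^\zeta\in A^*$ such that $\mu(t)\to a^\zeta$ almost surely and $a(t)\to a^\zeta$ in probability.*

*Proof.* The convex function $\zeta\mapsto\max_{a\in A^*}(\zeta,a)$ is differentiable almost everywhere, and every maximizing $a$ is a subgradient. So almost surely the maximum is attained at a unique point $a^\zeta$.

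In epoch $n$ the modified game has the potential $\phi+n^{-2}(\zeta,\cdot)$. Up to an additive constant this equals $-F_n$, where

$$F_n(x)=\Delta(x)+n^{-2}(\zeta,a^\zeta-x).$$

We first note that

$$x_n\in[-n,n)^N\ \text{ and }\ \limsup_n n^2F_n(x_n)\le0\quad\text{imply}\quad x_n\to a^\zeta.\tag{13}$$

Indeed, the hypothesis gives $\Delta(x_n)=O(1/n)$, so the sequence is bounded and its limit points lie in $A^*$. Since $\Delta\ge0$, it also gives $\limsup_n(\zeta,a^\zeta-x_n)\le0$. So $a^\zeta$ is the only limit point.

Lemma 2 still applies, and the oscillation condition of Lemma 1 holds for large $n$. By (8), (10) and (5), every late epoch has a challenger $y\in Q_1(a^\zeta)$ with

$$F_n(y)\le\lambda_1/4+n^{-2}Nh_1=o(n^{-2}).$$

By Lemma 1(a), (b) and (7), the incumbent $\bar x_n$ at the end of the epoch satisfies $F_n(\bar x_n)\le o(n^{-2})$. By (13), $\bar x_n\to a^\zeta$, and therefore also $F_{n+1}(\bar x_n)\le o(n^{-2})$.

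By Lemma 1(a), (7) and (5), the same bound holds uniformly for $F_{n+1}$ at all standing actions of epoch $n+1$. Applying (13) again gives $\mu(t)\to a^\zeta$. Finally, $\Pr\{a(t)\ne\mu(t)\}\to0$ as before. ∎

## VI. Lower Bounds

### A. Optimality Result

A *centralized rule* chooses $a(t)$ as a measurable function of a random seed and of the earlier observations of all agents. Every payoff-based procedure is such a rule, even if the agents may also communicate freely.

**Theorem 3.** *Let $N\ge2$ and $\beta>0$, and let the $\xi_i(t)$ be independent $\mathcal N(0,\nu^2)$ variables. Let $\rho$ be given by (6), in the exact version if $\nu=0$ and in the noisy version if $\nu>0$.*

*(a) There are $L$ and $c_0>0$ with the following property. For every centralized rule and every $T$, there is a potential game that satisfies Assumptions 1 and 3, has a maximizer of norm at most $2\sqrt N$, and in which*

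$$\Pr\Big\{\frac1T\sum_{t=1}^T\Delta(a(t))\ge c_0T^{-\rho}\Big\}\ge\frac14 .$$

*If $\beta\le N$, the same holds for the gap of any estimate $\hat a$ computed after $T$ rounds.*

*(b) Consider the games with $U_1=\dots=U_N=\phi$, where $\phi$ is smooth, equals $-\|a\|$ for $\|a\|\ge2$, and has a critical set with finitely many components. No centralized rule achieves $\operatorname{dist}(a(t),A^*)\to0$ almost surely in all these games.*

*Remark 4.* Theorems 1(b) and 3(a) show that the absence of communication costs at most logarithmic factors. Not observing the potential can cost more. With noise and $\beta>N$, a controller who observes $\phi$ on a known cube attains the exponent $\beta/(N+2\beta)>1/3$ by running a bandit algorithm on a grid, as in [11]. In general potential games the optimal exponent is $1/3$.

### B. Proof of the Optimality Result

*Hidden peaks.* Fix a smooth function $\theta$ with $\theta=0$ on $[0,1/2]$, $\theta=1$ on $[1,\infty)$, and $\theta'>0$ in between. For small $h$, choose $J\ge c_Nh^{-N}$ open balls $D_j$ with radius $h$ and centers $o_j$, whose closures are disjoint and lie in the open unit ball. Here $c_N>0$ depends only on $N$. Put

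$$f(x)=\theta(\|x\|/2)\sqrt{\|x\|},\qquad f_j(x)=h\,\theta(\|x-o_j\|/h),$$

$$\phi_0=-f^\beta,\qquad\phi_j=\phi_0+h^\beta-f_j^\beta .$$

In game $j$ all utilities equal $\phi_j$. Denote the corresponding law by $P_j$.

For $j\ge1$, the function $\phi_j$ agrees with $\phi_0$ outside $D_j$. Its gap is $f^\beta+f_j^\beta$, which is at least $h^\beta$ outside $D_j$. The functions $f$ and $f_j$ are nonnegative and Lipschitz, with a constant independent of $h$. Since $(a+b)^\beta\le2^\beta(a^\beta+b^\beta)$ for $a,b\ge0$, Assumption 3 holds with $L$ independent of $h$.

*Part (a) for $\nu=0$.* Take $h=c'T^{-1/N}$, with $c'$ so small that $J\ge2(T+1)$. For some $j$, with $P_0$-probability at least $1/2$, none of the points $a(1),\dots,a(T),\hat a$ lies in $D_j$. For these seeds the run in game $j$ is the same, and all these points have gap at least $h^\beta$. This proves the claim for $\beta\le N$.

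For $\beta>N$ we have $\rho=1$. The game just constructed for $T=1$ then works for all $T$, because its first round already has a constant gap with probability at least $1/2$.

*Part (a) for $\nu>0$ and $\beta\le N$.* Let

$$X_j=\frac1T\,\#\{t\le T:a(t)\in D_j\}+\mathbf 1\{\hat a\in D_j\}.$$

Since $\sum_jX_j\le2$, some $j$ has $\mathbb E_0X_j\le2/J$. Take $h=c'T^{-1/(N+2\beta)}$, with $c'$ so small that $J\ge16$ and $2TNh^{2\beta}/J\le\nu^2/4$.

Markov's inequality gives $P_0\{X_j<1/2\}\ge3/4$, and Fact 2 gives $P_j\{X_j<1/2\}\ge1/2$. On this event the average gap is at least $h^\beta/2$ and $\Delta(\hat a)\ge h^\beta$. Since $\rho=\beta/(N+2\beta)$, the claim follows.

*Part (a) for $\nu>0$ and $\beta>N$.* Here $\rho=1/3$. Let $e=(2,\dots,2)$, and let $D_\pm$ be the open unit balls around $\pm e$. Put

$$\Delta_0(x)=\operatorname{dist}(x,\{e,-e\})^\beta,\qquad\omega(\tau)=\max\{-1,\min\{1,\tau\}\},$$

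$$H=\lceil T^{2/3}\rceil,\qquad\epsilon=\min\{1/2,\ \nu/(4\sqrt H)\}.$$

Define two games by

$$U_1^\pm(x)=-\Delta_0(x)\pm\epsilon\big(\omega(x_1)-\omega(x_2)\big),\qquad U_i^\pm(x)=-\Delta_0(x)\quad(i\ge2).$$

Their potentials are $-\Delta_0(x)\pm\epsilon\,\omega(x_1)$, and their gaps are $\Delta_\pm(x)=\Delta_0(x)+\epsilon(1\mp\omega(x_1))$.

We check Assumption 3. We have $\Delta_0(y)\le2^\beta(\Delta_0(x)+\|x-y\|^\beta)$, which suffices if $\omega(x_1)=\omega(y_1)$. Otherwise $x$ and $y$ do not lie in the same ball $D_\pm$, and so

$$\epsilon(1\mp\omega(y_1))\le1\le\Delta_0(x)+\Delta_0(y)+\|x-y\|^\beta .$$

Hence Assumption 3 holds with $L$ depending only on $\beta$.

Let $E_\pm$ be the event that, among the first $T$ rounds, at least $H$ are played outside $D_+\cup D_-$ or at most $T/2$ are played in $D_\pm$. At least one of $E_+$ and $E_-$ always occurs. So one of them has probability at least $1/2$ in the reference game whose utilities all equal $-\Delta_0$. Fix the corresponding sign.

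Modify the rule so that it plays $e$ forever after its $H$th round outside $D_+\cup D_-$. This does not change the probability of $E_\pm$ in any game. The payoff vectors of game $\pm$ and of the reference game coincide on $D_+\cup D_-$ and differ by at most $2\epsilon$ elsewhere. Since $4\epsilon^2H\le\nu^2/4$, Fact 2 shows that $E_\pm$ has probability at least $1/4$ in game $\pm$.

Finally, $\Delta_\pm\ge1$ outside $D_+\cup D_-$, and $\Delta_\pm\ge2\epsilon$ outside $D_\pm$. So on $E_\pm$ the gaps of the original rule add up to at least $\min\{H,\epsilon T\}\ge c_0T^{2/3}$.

*Part (b).* Take the hidden-peak games with $\beta=2$ and a fixed $h$ such that $J\ge2$. Game 1 belongs to the stated class. Suppose that the rule converges almost surely in this game. Then $D_2$ is almost surely visited only finitely often.

Choose infinitely many disjoint balls inside $D_2$. Almost surely only finitely many of them are ever visited. So one of them, with center $o$ and radius $h'$, is never visited with probability at least $1/2$.

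Add $2h^2\big(1-\theta(\|x-o\|/h')\big)$ to $\phi_1$. The new game is in the class, and all its maximizers lie in that ball. With the same seed and noise, its run coincides with the run in game 1 whenever the latter avoids the ball. So with probability at least $1/2$ the rule does not converge to the maximizers of the new game. ∎

## VII. Illustrative Example

Let $N=2$. Let $\chi\ge0$ be a smooth coercive function with bounded second derivative that vanishes exactly at $\pm1$. Let $\sigma$ be smooth and nondecreasing, with $\sigma=-1$ on $(-\infty,-1/2]$ and $\sigma=1$ on $[1/2,\infty)$. For $\epsilon\in(0,1]$, $\gamma_1\in[1,2]$ and $\gamma_2\in[-2,-1]$, consider the utilities

$$U_i(a)=-\chi(a_i)+\epsilon\big[\gamma_i\sigma(a_i)+3\sigma(a_1)\sigma(a_2)\big].$$

The potential is

$$\phi(a)=-\chi(a_1)-\chi(a_2)+\epsilon\big[\gamma_1\sigma(a_1)+\gamma_2\sigma(a_2)+3\sigma(a_1)\sigma(a_2)\big].$$

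All four points $(\pm1,\pm1)$ are strict local maxima, and both $(1,1)$ and $(-1,-1)$ are strict Nash equilibria. Convergence to a local maximum or to an equilibrium therefore does not solve (1). The solution is determined by the sign of $\gamma_1+\gamma_2$, although $\gamma_2$ does not enter $U_1$ and $\gamma_1$ does not enter $U_2$.

Consider an accurate duel between the two equilibria. If $\kappa<\epsilon$, the agents hear each other and exchange their records. If $\kappa\ge\epsilon$, they may fail to do so, but then every point of the box has gap $O(\kappa)$.

Accordingly, the bounds of Theorem 1(b) are uniform in $\epsilon$, $\gamma_1$ and $\gamma_2$. The average gap is $\tilde O(T^{-1/3})$ with noise and $\tilde O(T^{-1})$ without it.

## VIII. Conclusion

Own payoffs suffice to learn the global maximizers of any continuous potential that tends to $-\infty$ at infinity. Under a Lipschitz gradient, and more generally under Assumption 3, two or more anonymous agents achieve the best rate available to a central controller, up to logarithmic factors. It remains open whether these factors can be removed, whether the optimal rate is compatible with bounded memory or with convergence to a single maximizer, and what the optimal exponent is for potentials with more than two bounded derivatives.
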